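# Sharp Limits of Logistic Functions for Approximating State-Inclusive Koopman Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Johnson and Yeung proposed state-inclusive logistic liftings (SILL) as approximately closed dictionaries for the Koopman generator. They suggested improving these models by tuning the steepness, refining the mesh, or choosing sparse centers. We determine how much such changes can achieve for bistable systems whose separatrix is oblique to the coordinate axes. Let $\kappa$ be the unstable eigenvalue of the saddle, and let $R$ be the radius of the smallest ball containing its unstable manifold. For every tolerance below $R$, predicting an $n$-dimensional state up to time $T$ takes $\Theta(e^{n\kappa T})$ logistic functions on a mesh, and $\Theta(e^{(n-1)\kappa T})$ with free centers. With $N$ functions, the best error bound that is linear in time has slope $((n-1)\kappa R+o(1))/\log N$. The lower bounds hold for every steepness and every generator matrix, and rest on a variation inequality that does not involve the size of the weights. We compute the constants for the toggle switch.

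## I. Introduction

Koopman models describe a nonlinear system through the linear evolution of a dictionary of observables [3]. When the dictionary includes the state, one matrix exponential predicts every trajectory. The value of such a model depends on how large the dictionary must be to reach a given horizon.

Johnson and Yeung [1] built dictionaries from the state and from products of logistic functions centered on a mesh. They introduced finite approximate closure, stated an error bound that grows linearly in time, and tested the method on the toggle switch. They left sparser dictionaries for future work. Johnson, Balakrishnan and Yeung [2] later allowed each factor its own steepness and added radial basis functions. Their closure arguments use large-steepness limits and averaged errors, and do not determine the necessary dictionary size.

Exact continuous state-inclusive closure is impossible for bistable systems. This was argued in [4] and proved by Liu, Ozay and Sontag [5], but the obstruction gives no rate. Hauser and Hölz [6] obtained dimension bounds for measure-preserving systems. Their bounds are exponential in the horizon for partition dictionaries with positive entropy, and linear for general dictionaries. The systems considered here have zero entropy. Attali [7] bounds the approximation power of analytic networks, under restrictions on their weights and slopes.

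We obtain matching upper and lower bounds for the dictionaries of [1], with no restriction on weights or steepness.

| | Centers on a mesh | Free centers |
|---|---|---|
| Size for tolerance $\epsilon<R$ up to time $T$ | $\Theta(e^{n\kappa T})$ | $\Theta(e^{(n-1)\kappa T})$ |
| Size for tolerance $\epsilon>R$ at all times | $O(1)$ | $O(1)$ |
| Best slope of a linear error bound | $\sim n\kappa R/\log N$ | $\sim(n-1)\kappa R/\log N$ |

Sparsity therefore saves exactly one factor of $e^{\kappa T}$. We also find the optimal normalized closure error on meshes, and the optimal mean-square error up to logarithms. The exponential lower bound extends to the dictionaries of [2], with a logarithmic dependence on the weights.

The main tool is a multivariate variation inequality. In one variable it is a form of the classical Bernstein inequality for rational functions [8, Ch. 7]. The idea of deducing smoothness from a bounded Hankel operator of finite rank comes from the theorems of Kronecker and Peller [9]; multivariate Kronecker theorems are studied in [10]. Our mean-square argument uses a tensor version of Löwner's divided-difference matrix [11].

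Section II states the problem. Section III describes the flow near the separatrix. Section IV proves the variation inequality and constructs models. Section V derives the bounds, and Section VI applies them to examples.

## II. The SILL Prediction Problem

### A. Lifted Models

Consider $\dot x=f(x)$, with flow $\Phi_t$ and Koopman generator $\mathcal L=f\cdot\nabla$. The field $f$ is $C^\infty$ near a compact, forward invariant, axis-parallel box $B\subset\mathbb R^n$, where $n\ge2$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_\infty$, $\|\cdot\|_2$ for norms of functions on $B$.

A *SILL dictionary of size $N$* is $\psi=(1,x,\Lambda_1,\dots,\Lambda_N)^{\mathsf T}$, where
$$
\Lambda_l(x)=\prod_{i=1}^n\lambda_{li}(x_i),\qquad
\lambda_{li}(s)=\frac1{1+e^{-\alpha_i(s-\mu_{li})}} .
$$
The steepness $\alpha_i>0$ may depend on the coordinate. Our constructions use a single $\alpha$, as in [1].

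A *model* consists of $\psi$ and a real square matrix $K$. Its prediction is
$$
\hat x_t=\Pi e^{tK}\psi ,
$$
where $\Pi$ selects the state coordinates.

We treat two classes together.

- In the *free* class the centers $\mu_l\in\mathbb R^n$ are arbitrary, and we put $d=n-1$.
- In the *mesh* class the centers form a Cartesian product, and we put $d=n$. The meshes we construct are evenly spaced.

We do not impose the total order on centers assumed in [1], which a mesh with two or more points per axis does not satisfy. The lower bounds hold with or without it.

### B. Problem Statement

**Assumption 1.** Every trajectory in $B$ converges to one of two hyperbolic sinks $p_\pm$ or to a hyperbolic saddle $p\in\operatorname{int}B$. The unstable manifold of $p$ is one-dimensional, with eigenvalue $\kappa>0$, and its two branches converge to $p_+$ and $p_-$. No entry of the corresponding left eigenvector $\nu$ is zero.

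The last condition says that no coordinate direction is tangent to the separatrix at $p$. Let $\Gamma$ be the closure of the unstable manifold. Let $\bar p$ and $R$ be the center and radius of the smallest ball containing $\Gamma$. Positive constants $c,C$ may change from line to line. They depend only on the system and, when one is fixed, the tolerance $\epsilon$.

The closure residual $\mathcal L\psi-K\psi$ needs a normalization, since for any system the lifting $(x,\zeta f(x))$ has residual $O(\zeta)$ as $\zeta\to0$. Given a norm on the lifted space, set
$$
r=\sup_B\|\mathcal L\psi-K\psi\|,\qquad M=\sup_{t\ge0}\|\Pi e^{tK}\| .
$$
Differentiating $\Pi e^{(t-s)K}\psi(\Phi_s(x))$ in $s$ gives
$$
\|\hat x_t-\Phi_t\|_\infty\le Mrt. \tag{1}
$$
We call $Mr$ the *normalized closure error*.

**Definition 1.** Within either class:

- $N(T,\epsilon)$ is the least size of a model with $\|\hat x_t-\Phi_t\|_\infty\le\epsilon$ for $0\le t\le T$.
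- $\sigma(N)$ is the infimum of $\sup_{t>0}\|\hat x_t-\Phi_t\|_\infty/t$ over models of size at most $N$.
- $b(N)$ is the infimum of $Mr$ over those models and all norms with $M<\infty$.

Any valid prediction bound of the form $t\sum_lM_{\Lambda_l}$, the form considered in [1], has slope at least $\sigma(N)$. By (1), $b(N)\ge\sigma(N)$.

**Example 1.** Without the logistic form, a polynomial rate is easy to obtain. Take the tapered delay coordinates $\psi_j=(1-j/m)\Phi_{j\tau}$ for $0\le j<m$. Put $(K\psi)_j=(\psi_{j+1}-\psi_j)/\tau$, with $\psi_m=0$. In the norm $\max_j|z_j|$ we have $M=1$ and $r\le C(\tau+1/(m\tau))$. Choosing $\tau=m^{-1/2}$ gives $Mr=O(m^{-1/2})$. The logarithmic rates below are thus a cost of the choice of dictionary.

## III. The Flow of a Bistable System

### A. Passage Near the Saddle

We first collect some standard consequences of hyperbolicity.

**Lemma 1.** There are a neighborhood $U\subset B$ of $p$, a smooth function $u$ on $U$ with $u(p)=0$ and $\nabla u(p)=\nu$, and a continuous parametrization $\gamma:\mathbb R\to\Gamma$ of the unstable manifold, with the following properties.

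(a) If $x\in U$ and $e^{\kappa T}u(x)\to\pm\infty$, then $\Phi_T(x)\to p_\pm$, with the sinks suitably labeled. If $x\to p$, $T\to\infty$ and $e^{\kappa T}u(x)\to s\in\mathbb R$, then $\Phi_T(x)\to\gamma(s)$.

(b) $B$ splits into finitely many boxes. Each carries a Lipschitz function $\phi$ with $\operatorname{vol}\{|\phi|\le s\}\le Cs$ for all $s>0$, and
$$
\|D\Phi_t(x)\|\le \frac{C}{|\phi(x)|+e^{-\kappa t}}\qquad(t\ge0). \tag{2}
$$

(c) $R_T:=\sup_{t\ge T}\|\Phi_t-\bar p\|_\infty\le R+o(1)$ as $T\to\infty$. Also $\|\Phi_t-\Phi_\infty\|_2\le Ce^{-ct}$, where $\Phi_\infty$ is the pointwise limit.

*Proof.* Choose smooth coordinates $(u,y)$ in which the local stable and unstable manifolds are $\{u=0\}$ and $\{y=0\}$. Reparametrize $u$ so that the scalar flow on $\{y=0\}$ is linear, and scale it so that $\nabla u(p)=\nu$. With a suitable norm for $y$, on a small set $U=\{|u|\le r_1,\ |y|\le r_2\}$ we have
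$$
\dot u=(\kappa+O(|y|))u,\qquad \tfrac{d}{dt}|y|\le-c|y| .
$$
Take $r_2$ so small that the faces $u=\pm r_1$ lie in the basins of $p_\pm$. Trajectories leave $U$ only through these faces. Until they do,
$$
u(t)=u(0)\exp\big(\kappa t+O(|y(0)|)\big). \tag{3}
$$
The exit time $t_*$ therefore satisfies $e^{\kappa t_*}\asymp1/|u(0)|$, and $\int_0^{t_*}|\Phi_t(x)-p|\,dt\le C$. Since $\|e^{tDf(p)}\|\le Ce^{\kappa t}$, Gronwall's inequality gives $\|D\Phi_t(x)\|\le Ce^{\kappa t}$ for $t\le t_*$.

On compact subsets of the two basins, convergence is uniformly exponential and $D\Phi_t$ is uniformly bounded. This proves the first claim of (a). It also proves (2) on $U$, with $\phi=u$.

Define $\gamma(s)=\Phi_{t_1}(se^{-\kappa t_1},0)$ for any $t_1\ge0$ with $|s|e^{-\kappa t_1}<r_1$. In the second limit of (a), equation (3) gives $\Phi_{T-t_1}(x)\to(se^{-\kappa t_1},0)$. Applying $\Phi_{t_1}$ completes (a).

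Every point of $B$ has a compact neighborhood that either lies in a basin or is mapped into $U$ by some $\Phi_{t_0}$. Use $\phi=1$ in the first case. In the second use $\phi=u\circ\Phi_{t_0}$, which has no critical points. A partition into boxes subordinate to a finite subcover proves (b).

By the same cover, it suffices to prove the first claim of (c) for $x\in U$. Fix a large $t_1$. If $t-t_*\ge t_1$, then $\Phi_t(x)$ is close to a sink. Otherwise $\Phi_{t-t_1}(x)$ is within $Ce^{-c(t-t_1)}$ of the invariant set $\Gamma$. Hence $\operatorname{dist}(\Phi_t(x),\Gamma)\to0$ uniformly.

Finally, the set $\{|\phi|\le e^{-\kappa t/2}\}$ has volume $O(e^{-\kappa t/2})$. All other points reach a fixed compact subset of the basins by time $t/2+C$. This gives the $L^2$ estimate. ∎

### B. Mixed Differences Along the Separatrix

For $x,y\in B$, the mixed difference of $g$ over the box with opposite corners $x,y$ is
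$$
\Delta g(x,y)=\sum_{\mathcal S\subset\{1,\dots,n\}}(-1)^{n-|\mathcal S|}g(x_{\mathcal S},y_{\mathcal S^c}).
$$
For smooth $g$, it equals the oriented integral of $\partial_1\cdots\partial_ng$ over that box.

The next lemma identifies the threshold $R$. Any approximation with smaller error has large mixed differences all along a patch of the separatrix.

**Lemma 2.** For each $\epsilon<R$, every sufficiently large $L$ has the following property. Put
$$
\Sigma=\{z\in U:u(z)=0,\ |z-p|\le1/L\}.
$$
Let $T\ge L$ and $\delta=e^{-\kappa T}$, and suppose that $|G-\Phi_T|\le\epsilon$ on $B$. Then for every $z\in\Sigma$ there are $x,y\in z+[-L\delta,L\delta]^n\subset B$ with $|\Delta G(x,y)|\ge1/L$.

*Proof.* The cubes lie in $B$ when $L$ is large. Suppose there are counterexamples $(T_k,z_k,G_k)$ with $L_k\to\infty$. Pass to a subsequence along which
$$
G_k\big(z_k+\delta_k(\xi_1/\nu_1,\dots,\xi_n/\nu_n)\big)\longrightarrow F(\xi)
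\qquad\text{for all }\xi\in\mathbb Q^n .
$$
Every mixed difference of $F$ vanishes. By Lemma 1(a),
$$
|F(\xi)-\gamma(\xi_1+\dots+\xi_n)|\le\epsilon .
$$

Average $F(\xi+\zeta)$ over the abelian group $\{\zeta\in\mathbb Q^n:\sum_i\zeta_i=0\}$, using a translation-invariant mean. The result has the form $\bar F(\sum_i\xi_i)$, and $|\bar F(s)-\gamma(s)|\le\epsilon$ by convexity.

Its mixed differences still vanish, so for rational $s,\theta$,
$$
\sum_{j=0}^n(-1)^{n-j}\binom nj\bar F(s+j\theta)=0 .
$$
Thus $j\mapsto\bar F(j\theta)$ is a bounded polynomial on $\mathbb Z$, and is therefore constant. It follows that $\bar F(\theta)=\bar F(0)$ for every rational $\theta$. The ball of radius $\epsilon$ about $\bar F(0)$ then contains $\Gamma$, which contradicts $\epsilon<R$. ∎

## IV. Approximation Properties of SILL Functions

### A. A Variation Inequality

Nearly dependent logistic functions can cancel one another, so a bounded linear combination may have enormous weights. We need an estimate that is unaffected by this cancellation.

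Put $\omega_i(s)=\alpha_i/(2\sinh(\alpha_is/2))$. Every logistic function $\lambda$ of steepness $\alpha_i$ satisfies
$$
\omega_i(s-t)\big(\lambda(s)-\lambda(t)\big)=\sqrt{\lambda'(s)\lambda'(t)} . \tag{4}
$$
Indeed, if $\mu$ is its center, both sides equal
$$
\frac{\alpha_i}{4\cosh(\alpha_i(s-\mu)/2)\cosh(\alpha_i(t-\mu)/2)} .
$$
Write $q_l=(\partial_1\cdots\partial_n\Lambda_l)^{1/2}$. Identity (4) leads to the following theorem.

**Theorem 3.** For every SILL dictionary of size $N$ there is a function $\rho\ge0$, with $\int_B\rho\le N$, such that every $g$ in the span of the dictionary satisfies
$$
|\partial_1\cdots\partial_ng(x)|\le(2\pi)^n\rho(x)\|g\|_\infty\qquad(x\in B).
$$
In particular,
$$
\int_B|\partial_1\cdots\partial_ng|\le(2\pi)^nN\|g\|_\infty . \tag{5}
$$
The same holds for $n=1$ if $g$ has no linear term.

*Proof.* Let $H_i$ be principal-value convolution with $\omega_i$ in the $i$th variable, compressed to $L^2(B)$. Since
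$$
\int_{\mathbb R}\omega_i(s)\sin(\xi s)\,ds=\pi\tanh(\pi\xi/\alpha_i),
$$
Plancherel's theorem gives $\|H_i\|\le\pi$. Regard $g$ as a multiplication operator and form the iterated commutator
$$
\mathcal C_g=[\cdots[[g,H_1],H_2]\cdots,H_n].
$$
Then $\|\mathcal C_g\|\le(2\pi)^n\|g\|_\infty$.

For a product $g=\prod_ig_i(x_i)$, the operator $\mathcal C_g$ is the tensor product of the operators with kernels $\omega_i(s-t)(g_i(s)-g_i(t))$. It vanishes if one factor is constant, so the affine part of $g$ contributes nothing. If $w_l$ is the coefficient of $\Lambda_l$ in $g$, then (4) gives
$$
\mathcal C_g=\sum_lw_l\langle\,\cdot\,,q_l\rangle q_l .
$$

Let $V\subset L^2(B)$ be the span of the $q_l$. Let $k_x\in V$ represent evaluation at $x$ on $V$, and put $\rho(x)=\|k_x\|_2^2$. Then $\int_B\rho=\dim V\le N$, and
$$
\partial_1\cdots\partial_ng(x)=\sum_lw_lq_l(x)^2=\langle\mathcal C_gk_x,k_x\rangle .
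$$
The bound on $\|\mathcal C_g\|$ finishes the proof. ∎

### B. Construction of Dictionaries and Generators

We first approximate the flow maps on a Whitney-type partition that is refined toward the separatrix. A vector-valued map is said to lie in a span if its components do.

**Lemma 4.** Let $0<\eta<1$ and $T\ge0$. Each class contains a dictionary of size at most $C\eta^{-n}e^{d\kappa T}$ whose span contains, for every $0\le t\le T$, a map $G$ with $\|G-\Phi_t\|_\infty<\eta$.

*Proof.* Put $\delta=e^{-\kappa T}$ and $\theta=c\eta$. For the mesh class, divide $B$ uniformly into cells of diameter at most $\theta\delta$.

For the free class, subdivide each box of Lemma 1(b) dyadically until every cell $Q$ satisfies
$$
\operatorname{diam}Q\le\theta\big(\delta+\min_Q|\phi|\big).
$$
If a cell of diameter $a$ arose by subdivision, its parent violated this condition. Hence $a>\theta\delta/2$, and $|\phi|\le Ca/\theta$ on the cell. The volume estimate allows at most $Ca^{1-n}/\theta$ such cells. Summing over dyadic $a$ gives at most $C\theta^{-n}\delta^{1-n}$ cells.

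In both cases, (2) shows that $\Phi_t$ oscillates by at most $\eta/2$ on each cell, provided $c$ is small. Move the cell faces lying on $\partial B$ outward by a fixed amount, using one mesh step in the mesh class. For a resulting cell $Q=\prod_i[a_i,b_i]$, define
$$
\chi_Q(x)=\prod_i\left(\frac1{1+e^{-\alpha(x_i-a_i)}}-\frac1{1+e^{-\alpha(x_i-b_i)}}\right).
$$
This is a combination of $2^n$ conjunctive logistic functions centered at the vertices of $Q$. It is also the probability that $x+Z/\alpha\in Q$, where $Z$ has independent standard logistic entries.

Choose $x_Q\in Q\cap B$ and put $G=\sum_Q\Phi_t(x_Q)\chi_Q$. The cells tile a neighborhood of $B$, and the maps $\Phi_t$, $t\le T$, are equicontinuous. For sufficiently large $\alpha$, the error is therefore below $\eta$ for all $t\le T$. ∎

Next we turn approximations of the flow maps into a single matrix $K$. The construction is a finite version of Hille's exponential formula [12].

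Let $G_j=S_j\psi$, $0\le j\le m$, be $\mathbb R^n$-valued maps with $S_0=\Pi$. Enlarge the dictionary within its class, if necessary, so that $N\ge nm$. This will not affect any of our size bounds. After an arbitrarily small change of $S_1,\dots,S_m$, the stacked matrix $S$ has full row rank. Let $S^+$ be a right inverse. For $\tau>0$ define
$$
(Az)_j=\frac{z_{j+1}-z_j}{\tau}\ \ (j<m),\qquad (Az)_m=0,\qquad K=S^+AS . \tag{6}
$$
Then $SK=AS$. Consequently $\hat x_t=\mathbb E\,G_{\min(X,m)}$, where $X$ is a Poisson variable of mean $t/\tau$.

**Lemma 5.** Let $T=m\tau\ge1$, and let $\|\cdot\|$ be $\|\cdot\|_\infty$ or $\|\cdot\|_2$. Suppose that
$$
\|G_j-\Phi_{j\tau}\|<\eta\quad(0<j<m),\qquad \sup_{t\ge T}\|G_m-\Phi_t\|<\beta,
$$
where $\eta,\beta\le C$. Then for all $t\ge0$ the model (6) satisfies
$$
\|\hat x_t-\Phi_t\|\le(C\tau+\eta/\tau+\beta/T)\,t, \tag{7}
$$
$$
\|\hat x_t-\Phi_t\|\le C\tau T+\eta+\beta\,\mathbf 1_{\{t>T-1\}} . \tag{8}
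$$

*Proof.* The variable $\tau X$ has mean $t$ and variance $\tau t$. Since $\partial_t^2\Phi_t=(Df\,f)\circ\Phi_t$ is bounded, Taylor's formula gives $\|\mathbb E\Phi_{\tau X}-\Phi_t\|\le C\tau t$. Hence
$$
\|\hat x_t-\Phi_t\|\le C\tau t+\eta\,\mathbb P(X\ge1)+\beta\,\mathbb P(X\ge m).
$$
Markov's inequality gives (7).

For $t\le T-1$, Chebyshev's inequality gives $\mathbb P(X\ge m)\le\tau T$. The same display therefore proves (8) for $t\le T+1$. For $t\ge T+1$, Chebyshev's inequality and monotonicity in $t$ give $\mathbb P(X<m)\le\tau(T+1)$. Then $\|\hat x_t-G_m\|\le C\tau T$, and (8) follows. ∎

## V. Sharp Size and Error Bounds

### A. Dictionary Size

Lemma 2 requires mixed variation of order $e^{(n-1)\kappa T}$, while Theorem 3 allows only $O(N)$. This comparison gives the exact order of the dictionary size.

**Theorem 6.** Under Assumption 1, for $0<\epsilon<R$ and all sufficiently large $T$,
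$$
c\,e^{d\kappa T}\le N(T,\epsilon)\le C\,e^{d\kappa T},
$$
where $d=n-1$ for free centers and $d=n$ for meshes. For $\epsilon>R$, each class contains a single model with error at most $\epsilon$ at all times.

*Proof.* Suppose that $G$ lies in the span and $\|G-\Phi_T\|_\infty\le\epsilon<R$. Then $\|G\|_\infty\le C$. Take $L$, $\Sigma$ and $\delta$ from Lemma 2.

*Lower bound for free centers.* The hypersurface patch $\Sigma$ contains at least $c\delta^{1-n}$ points $z$ whose cubes $z+[-L\delta,L\delta]^n$ are disjoint. By Lemma 2, the integral of $|\partial_1\cdots\partial_nG|$ over each cube is at least $1/L$. Applying (5) to the components of $G$ gives $N\ge c\delta^{1-n}$.

*Lower bound for meshes.* Suppose the mesh has $m_i$ points on axis $i$. Let $\rho_i$ be the one-variable function of Theorem 3 for these centers.

Given $z\in\Sigma$, take $x,y$ from Lemma 2 and a component $g$ of $G$ with $|\Delta g(x,y)|\ge c$. Difference $g$ between $x$ and $y$ in every variable except the $i$th. The resulting function of one variable is bounded by $C$, and its values at $x_i$ and $y_i$ differ by at least $c$. Because $n\ge2$, it is a constant plus a combination of the $m_i$ logistic functions. Theorem 3 gives
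$$
\int_{|s-z_i|\le L\delta}\rho_i(s)\,ds\ge c .
$$
By the assumption on $\nu$, the coordinates $z_i$ of points of $\Sigma$ cover a fixed interval of positive length. Therefore $m_i\ge\int\rho_i\ge c/\delta$, and $N=\prod_im_i\ge c\delta^{-n}$.

*Upper bounds.* Apply Lemmas 4 and 5 with horizon $T+1$, a fixed $\eta\le\epsilon/2$, $G_m=\bar p$ and $m=\lceil CT^2\rceil$. By (8), the error is at most $\epsilon$ on $[0,T]$.

If $\epsilon>R$, use Lemma 1(c) to fix $T\ge1$ and $\beta$ with $R_T<\beta<\epsilon$. With $G_m=\bar p$ and with $\eta,\tau$ small, (8) bounds the error by $\epsilon$ at all times. ∎

The lower bounds use only the fact that $\hat x_T$ lies in the span. They also apply to discrete-time models and to time-dependent linear readouts.

### B. Global Error and Closure Bounds

Because Theorem 6 holds up to the exact threshold $R$, it also determines the leading constant in a linear error bound.

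**Theorem 7.** Under Assumption 1, in both classes,
$$
b(N)\ge\sigma(N)=\frac{d\kappa R+o(1)}{\log N}\qquad(N\to\infty).
$$
For meshes, also $b(N)=(n\kappa R+o(1))/\log N$.

*Proof.* Fix $\epsilon<R$ and put $T=(\log N)/(d\kappa)+C$. For large $C$, Theorem 6 gives $N(T,\epsilon)>N$. Every model of size at most $N$ then has error above $\epsilon$ at some $t\le T$, so $\sigma(N)\ge\epsilon/T$. Letting $\epsilon\uparrow R$ proves the lower bound.

Conversely, apply Lemmas 4 and 5 with $m=\lceil T^3\rceil$, $\eta=T^{-4}$, $G_m=\bar p$ and $\beta=R_T+1/T$. The size is at most $CT^{4n}e^{d\kappa T}$. By (7), the slope is at most $(R+o(1))/T$. This determines $\sigma(N)$.

It remains to construct a mesh model with small residual. Keep $m=\lceil T^3\rceil$ and $\tau=T/m$. Let $\theta(t)$ equal $1$ on $[0,\sqrt T]$ and decrease linearly to $0$ at $T$. Put
$$
F_j=\bar p+\theta(j\tau)(\Phi_{j\tau}-\bar p).
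$$
Then $F_0(x)=x$ and $F_m=\bar p$. Since $\mathcal L\Phi_t=\partial_t\Phi_t$, for every $j$ we have
$$
\|\mathcal LF_j-(AF)_j\|_\infty\le C\tau+\frac{R_{\sqrt T}}{T-\sqrt T}\le\frac{R+o(1)}T . \tag{9}
$$

We approximate the $F_j$ in $C^1$. By (2), $\|D\Phi_t\|\le Ce^{\kappa t}$. Induction gives $\|D^k\Phi_t\|\le C_ke^{k\kappa t}$: for $k\ge2$, variation of constants in the $k$th variational equation bounds this derivative by $C_k\int_0^te^{\kappa(t-s)}e^{k\kappa s}\,ds$.

Jackson's theorem on a box [13] provides, for a smooth $F$, a polynomial of degree below $a$ with $C^1$ error at most $C_ka^{1-k}\|F\|_{C^k}$. Fix $\kappa'>\kappa$, put $a=\lceil e^{\kappa'T}\rceil$, and choose $k$ with $(k-1)\kappa'>k\kappa$. The errors for all the $F_j$ are then exponentially small in $T$.

By partial fractions, logistic functions with $a$ distinct centers $\mu$ span the space
$$
\left\{\frac{P(y)}{\prod_\mu(1+e^{\alpha\mu}y)}:\ \deg P<a\right\},\qquad y=e^{-\alpha s}.
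$$
For $j<a$, the element with $P(y)=2^a((1-y)/\alpha)^j$ converges to $s^j$ in $C^1$ on bounded intervals as $\alpha\to0$. Take tensor products. For small $\alpha$, the span of an evenly spaced mesh of size $a^n$ then contains maps $G_j$ exponentially close to $F_j$ in $C^1$, with $G_0(x)=x$. The final bound in (9) also holds for the $G_j$.

Define $K$ by (6), and use the norm
$$
\|z\|=\max_j|S_jz|+\zeta\,|(I-S^+S)z| .
$$
The matrix $e^{tA}$ acts on the blocks by convex combinations, and $(I-S^+S)K=0$. Hence $M\le1$. Moreover $S(\mathcal L\psi-K\psi)=\mathcal LG-AG$, so $r\le(R+o(1))/T$ for sufficiently small $\zeta>0$. Since $\log N=n\kappa'T+O(1)$ and $\kappa'>\kappa$ is arbitrary, the result follows. ∎

### C. Mean-Square Error

The transition layer is thin, so averaging over initial conditions reduces the error. The optimal rate still deteriorates with the dimension.

**Theorem 8.** Under Assumption 1, every model of size $N\ge2$ satisfies
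$$
\|\hat x_t-\Phi_t\|_2^2\ge cN^{-1/(n-1)}\qquad\text{for all }t\ge\frac{\log N}{(n-1)\kappa}+C .
$$
For large $N$, some model with at most $N$ free centers satisfies
$$
\sup_{t\ge0}\|\hat x_t-\Phi_t\|_2^2\le CN^{-1/(n-1)}\log^2N .
$$

*Proof. Lower bound.* Let $F$ and $g$ be the components of $\Phi_t$ and $\hat x_t$ in the direction of $p_+-p_-$, and let $J=|p_+-p_-|$. For a small fixed $c_0$ and small $h>0$, put
$$
\mathbf h=(h/\nu_1,\dots,h/\nu_n),\qquad
E=\{y:|y-p|\le c_0,\ -2h/3\le u(y)\le-h/3\}.
$$
Then $\operatorname{vol}E\ge ch$. For $y\in E$, every vertex other than $y$ of the box with corners $y$ and $y+\mathbf h$ has $u\ge h/4$. If $he^{\kappa t}\ge C$, Lemma 1(a) therefore gives
$$
|\Delta F(y+\mathbf h,y)|\ge J/2\qquad(y\in E). \tag{10}
$$

Fix an integer $L_1\ge2$ and an offset $a\in\mathbb R^n$. For $j\in\mathbb Z^n$, set $y^j=a+L_1(j_i\mathbf h_i)_i$ and $x^j=y^j+\mathbf h$. Let $\mathcal J=\{j:y^j\in E\}$. For a function $v$ on $B$, define a matrix indexed by $\mathcal J$:
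$$
\mathcal D(v)_{jk}=\theta_{j-k}\,\Delta v(x^j,y^k),\qquad
\theta_j=\prod_i\frac{\omega_i((L_1j_i+1)\mathbf h_i)}{\omega_i(\mathbf h_i)} .
$$
We have $\theta_0=1$. Convexity of $\sinh$ on $[0,\infty)$ gives $|\theta_j|\le\prod_i|L_1j_i+1|^{-1}$. Thus $\sum_{j\ne0}\theta_j^2\le C/L_1^2$, whatever the steepness.

By (4), $\mathcal D(g)_{jk}$ is a fixed multiple of $\sum_lw_lq_l(x^j)q_l(y^k)$. Hence $\mathcal D(g)$ has rank at most $N$.

By (10), the diagonal entries of $\mathcal D(F)$ have modulus at least $J/2$. Its off-diagonal part has squared Frobenius norm at most $C|\mathcal J|/L_1^2$. The Eckart–Young theorem, applied to the diagonal part, gives
$$
\frac{J^2}4\big(|\mathcal J|-N\big)\le\frac{C|\mathcal J|}{L_1^2}+2\|\mathcal D(F-g)\|_{\mathrm F}^2 .
$$
Fix $L_1$ so that $C/L_1^2\le J^2/8$.

Let $\mathbf h_{\mathcal S}$ agree with $\mathbf h$ on $\mathcal S$ and vanish elsewhere. The vertex indexed by $\mathcal S$ in $\Delta v(x^j,y^k)$ is $y^l+\mathbf h_{\mathcal S}$, where $l=(j_{\mathcal S},k_{\mathcal S^c})$. The data $\mathcal S$, $l$ and $j-k$ determine $(j,k)$. Since $\sum_j\theta_j^2\le C$, we obtain
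$$
|\mathcal J|\le2N+C\sum_{\mathcal S}\sum_{l\in\mathbb Z^n}\big(\mathbf 1_B|F-g|^2\big)(y^l+\mathbf h_{\mathcal S}).
$$
Integrating over $a$ in a fundamental cell of the lattice yields
$$
ch\le\operatorname{vol}E\le CNh^n+C\|F-g\|_2^2 .
$$
Take $h=c_1N^{-1/(n-1)}$ with $c_1$ small. The condition $he^{\kappa t}\ge C$ is the stated restriction on $t$.

*Upper bound.* Repeat the construction of Lemma 4 with the stopping rule
$$
(\operatorname{diam}Q)^2\le h\big(h+\min_Q|\phi|\big).
$$
A cell of diameter $a$ produced by subdivision has $a>h/2$ and $|\phi|\le Ca^2/h$. There are at most $Ca^{2-n}/h\le Ch^{1-n}$ such cells, and $O(h^{1-n}\log(1/h))$ cells in total.

By (2) and boundedness, the squared oscillation of any $\Phi_t$ on the cell containing $x$ is at most $Ch/(h+|\phi(x)|)$. This integrates to $O(h\log(1/h))$. For large $\alpha$, the span therefore approximates every $\Phi_t$ in $L^2$ within $\eta=C\sqrt{h\log(1/h)}$.

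Apply Lemma 5 with $T=C\log(1/h)$, $m=\lceil T^2/\sqrt h\rceil$, and $G_m$ approximating $\Phi_T$. Lemma 1(c) allows $\beta=O(\eta)$, so (8) bounds the error by $O(\eta)$ at all times. Finally, take $h=C(\log N/N)^{1/(n-1)}$. ∎

### D. Individual Steepness Parameters

In [2], each factor is a logistic function $\lambda$ or a radial function $\lambda(1-\lambda)$, with its own center $\mu_{li}$ and steepness $\alpha_{li}$. Identity (4) no longer provides a common kernel. We use a comparison with polynomials instead, as in [7]. Carrying it out locally avoids any bound on the steepness.

**Theorem 9.** Let $G$ be an affine map plus a combination of $N\ge1$ such products, with weights $w_l\in\mathbb R^n$ and $\sum_l|w_l|\le W$. Under Assumption 1, if $\|G-\Phi_T\|_\infty\le\epsilon<R$ and $T$ is large, then
$$
N\ge c\left(\frac{e^{\kappa T}}{\log(2+W)}\right)^{n-1}.
$$

*Proof.* Take $L,\Sigma,\delta$ from Lemma 2, and put $\ell=c_1N^{-1/(n-1)}$. For small $c_1$, there are more than $N$ disjoint cubes $z+[-4\ell,4\ell]^n\subset B$ with $z\in\Sigma$. Choose one that contains no center. We may assume $L\delta\le\ell/2$, since otherwise the conclusion already holds.

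Each product has a coordinate $i$ with $|\mu_{li}-z_i|>4\ell$. On the complex disc $|s-z_i|\le2\ell$, the number $v=\alpha_{li}(s-\mu_{li})$ satisfies $|\operatorname{Im}v|\le|\operatorname{Re}v|$. This implies $|1+e^{-v}|\ge1/2$, because either $\operatorname{Re}e^{-v}\ge0$ or $|\operatorname{Re}v|>\pi/2$. That factor is thus analytic and bounded by $6$ on the disc. Its Taylor polynomial of degree $k$ has error at most $6\cdot2^{-k}$ on $[z_i-\ell,z_i+\ell]$.

Let $P_i$ be the de la Vallée Poussin mean of the Chebyshev expansion in $x_i$ on this interval. It has uniform operator norm at most $3$, fixes polynomials of degree at most $k$, and produces polynomials of degree below $2k$ [14]. On $z+[-\ell,\ell]^n$, write
$$
G=\prod_i(I-P_i)G+\sum_iP_i\prod_{j<i}(I-P_j)G .
$$
For $k\ge1$, the first term is bounded by $CW2^{-k}$. The $i$th summand is bounded by $C$ and has degree below $2k$ in $x_i$. By Bernstein's inequality, its $x_i$-derivative is at most $Ck/\ell$ where $|x_i-z_i|\le\ell/2$.

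Lemma 2 now gives
$$
1/L\le CW2^{-k}+Ck\delta/\ell .
$$
Taking $k=\lceil C\log(2+W)\rceil$ yields $\ell\le Ck\delta$, which is the claim. ∎

For $G=\hat x_T$ we may take $W=Ne^{T\|K\|}$, with the spectral norm. The dictionaries of [2] therefore cannot improve the exponent $(n-1)\kappa$ when $\|K\|\le e^{o(T)}$.

## VI. Examples

### A. The Bistable Toggle Switch

Consider the following instance of the model of [15] used in [1]:
$$
\dot x_1=\frac{10}{1+x_2^2}-x_1,\qquad \dot x_2=\frac{10}{1+x_1^2}-x_2 .
$$
The box $B=[0,10]^2$ is forward invariant. Equilibria satisfy $(x_1-x_2)(1-x_1x_2)=0$, which gives
$$
p=(2,2),\qquad p_\pm=(5\pm\sqrt{24},\ 5\mp\sqrt{24}).
$$
The eigenvalues are $-1\pm8/5$ at $p$ and $-1\pm1/5$ at each of $p_\pm$. Thus $\kappa=3/5$ and $\nu=(1,-1)$.

The divergence is $-2$, which excludes periodic orbits and homoclinic loops. By the Poincaré–Bendixson theorem, every trajectory converges to an equilibrium. The invariant diagonal separates the two unstable branches, so they reach different sinks. Assumption 1 holds.

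Along a branch, $(\dot x_1,-\dot x_2)$ solves a linear system with nonnegative off-diagonal entries. Its two components keep the common sign that they have near $p$. Hence $\Gamma$ lies in the square with opposite corners $p_\pm$, so $\bar p=(5,5)$ and $R=4\sqrt3$.

At large times, the constant guess $(5,5)$ has worst-case error $4\sqrt3+o(1)$. Improving on that error by any fixed margin takes $\Theta(e^{1.2T})$ logistic functions on a mesh, or $\Theta(e^{0.6T})$ with free centers. For free centers, the best linear error bound has slope
$$
\sigma(N)\sim\frac{12\sqrt3}{5\log N}.
$$
On a mesh, the best slope and the best normalized closure error are both asymptotic to twice this value.

### B. Oblique and Aligned Separatrices

Assumption 1 can be met in every dimension. On $[-2,2]^n$, take
$$
\dot x_i=-x_i+2\tanh\bar x,\qquad \bar x=\tfrac1n\textstyle\sum_jx_j .
$$
The mean obeys a scalar bistable equation, and deviations from it decay exponentially. Here $\kappa=1$ and $\nu=(1,\dots,1)$, so the optimal size is $\Theta(e^{(n-1)T})$.

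Some condition on $\nu$ is necessary. Consider $\dot x_1=x_1-x_1^3$, $\dot x_2=-x_2$ on $[-2,2]^2$. The second component of the flow already lies in the span, so the partition in Lemma 4 needs cuts only in $x_1$. For a fixed tolerance it has $O(T)$ cells. Lemma 5 then gives $N(T,\epsilon)=O(T^2)$.

## VII. Conclusions

For bistable systems with an oblique separatrix, a SILL model of size $N$ has optimal prediction horizon
$$
\frac{\log N}{(n-1)\kappa}+O(1)
$$
at every fixed tolerance below $R$. On a mesh, $n-1$ is replaced by $n$. No choice of steepness or generator improves these horizons, and refining the centers toward the separatrix attains the full benefit of sparsity.

These results concern linear prediction. Lifting the predicted state again at each step produces a nonlinear model, which they do not cover. The upper bounds are constructions from the flow, and we do not claim that least-squares training finds them.

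Three gaps remain. For free centers, the leading constant of $b(N)$ is located only between $(n-1)\kappa R$ and $n\kappa R$. The bounds in Theorem 8 differ by logarithmic factors. Theorem 9 retains a dependence on the weights.

## References

[1] C. A. Johnson and E. Yeung, "A class of logistic functions for approximating state-inclusive Koopman operators," arXiv:1712.03132, 2017.

[2] C. A. Johnson, S. Balakrishnan and E. Yeung, "Heterogeneous mixtures of dictionary functions to approximate subspace invariance in Koopman operators," arXiv:2206.13585, 2022.

[3] M. O. Williams, I. G. Kevrekidis and C. W. Rowley, "A data-driven approximation of the Koopman operator: Extending dynamic mode decomposition," *J. Nonlinear Sci.*, vol. 25, 2015.

[4] S. L. Brunton, B. W. Brunton, J. L. Proctor and J. N. Kutz, "Koopman invariant subspaces and finite linear representations of nonlinear dynamical systems for control," *PLoS ONE*, vol. 11, 2016.

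[5] Z. Liu, N. Ozay and E. D. Sontag, "Properties of immersions for systems with multiple limit sets with implications to learning Koopman embeddings," arXiv:2312.17045.

[6] T. Hauser and J. Hölz, "Entropy based lower dimension bounds for finite-time prediction of dynamic mode decomposition algorithms," arXiv:2504.20269, 2025.

[7] J.-G. Attali, "Analytic regularity and approximation limits of coefficient-constrained shallow networks," arXiv:2601.04914, 2026.

[8] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.

[9] V. V. Peller, *Hankel Operators and Their Applications*. Springer, 2003.

[10] F. Andersson and M. Carlsson, "On the Kronecker and Carathéodory–Fejér theorems in several variables," arXiv:1506.05566, 2015.

[11] K. Löwner, "Über monotone Matrixfunktionen," *Math. Z.*, vol. 38, 1934.

[12] E. Hille and R. S. Phillips, *Functional Analysis and Semi-Groups*. American Mathematical Society, 1957.

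[13] T. Bagby, L. Bos and N. Levenberg, "Multivariate simultaneous approximation," *Constr. Approx.*, vol. 18, 2002.

[14] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.

[15] T. S. Gardner, C. R. Cantor and J. J. Collins, "Construction of a genetic toggle switch in *Escherichia coli*," *Nature*, vol. 403, 2000.
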